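\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Err}{\operatorname{Err}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Undoing a planted clique in\\ random geometric graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Planting a clique overwrites the adjacencies among $k$ vertices. We ask whether they can be restored when the host is a random geometric graph with about $n$ vertices, average degree $\mu$ and fixed dimension $d$. We prove that the original graph can be restored exactly, with high probability, if and only if $k^2\min(\mu,1)\ll n$, and we give a polynomial-time algorithm that reaches this threshold. For every $\mu\ge1$, planting therefore becomes irreversible at $k\asymp\sqrt n$. We also determine how much information is lost. For $d\ge2$, $k\ll n$ and $\mu\gg\log\log n$, the conditional entropy of the original graph is asymptotic to $d\,k(k-1)/n$, whatever the connection radius. This formula fails for $1\le\mu\le\log\log n$.
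\end{abstract}

\section{Introduction}

After an artificial structure has been located in a network, one would like to remove it. This is a separate task, because the vertices involved may also have genuine links to each other, and those should be kept.

The standard model of an artificial structure is the planted clique: $k$ random vertices are selected and all missing edges between them are inserted. In the Erd\H{o}s--R\'enyi graph with edge probability $1/2$, the clique can be found efficiently once $k$ is of order $\sqrt n$ \cite{Kucera,AKS}. Removing it is hopeless there, since the overwritten adjacencies are independent of all that remains visible. Avrachenkov, Bobu, Litvak and Michielan \cite{ABLM} introduced the problem for hard random geometric graphs (RGG). They showed that vertex degrees and common neighbours identify the clique in a wide range of parameters. In their model the edges are strongly dependent, and a new question makes sense: \emph{which edges of the clique were there before the planting?} To our knowledge, it has not been studied.

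The closest algorithmic results concern link prediction and the reconstruction of positions. Sarkar, Chakrabarti and Moore \cite{SCM} explained the success of common neighbours by relating their number to the latent distance. D\'iaz, McDiarmid and Mitsche \cite{DMM} reconstructed positions from graph distances. Dani, D\'iaz, Hayes and Moore \cite{DDHM} combined the two ideas. In the plane, for $\mu$ at least a large multiple of $\log n$, they estimate distances close to the connection radius $r$ with error $O(r\sqrt{\log n/\mu})$. Comparing such estimates with $r$ settles all pairs of the clique when $k\ll\sqrt n\,(\mu\log n)^{-1/4}$. If running time is ignored, an error probability $O(1/n)$ per pair can be extracted from the one-inclusion predictor of Haussler, Littlestone and Warmuth \cite{HLW} and Warren's bound on sign patterns \cite{Warren}. That predictor works with the list of all geometric graphs on the vertex set.

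On the information side, Vippathalla, Coon and Badiu \cite{VCB} proved that an RGG on the torus, with $n$ vertices and fixed radius $r\le 1/4$, has entropy $(1+o(1))\,dn\log n$. Our question leads to a finer quantity, which Verd\'u and Weissman \cite{VW} call the erasure entropy: the sum, over all pairs, of the entropy of one adjacency given all the others. It is of order $n$, so it lies within the error term of \cite{VCB}.

The main point of this paper is that the damage done by a planted clique is essentially independent of the density of the graph. The clique covers about $k^2\mu/(2n)$ genuine edges. Nevertheless, for $d\ge2$, $k\ll n$ and $\mu\gg\log\log n$,
\begin{equation}\label{eq:main}
H(\text{original graph}\mid\text{observed graph, clique})\sim\frac{d\,k(k-1)}{n}.
\end{equation}
For $k=2$ this says that the erasure entropy of an RGG is asymptotic to $dn$, one nat for each hidden coordinate.

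We make three contributions. First, we give a polynomial-time algorithm based on support vectors (the \emph{SV-algorithm}), which misclassifies $O(k^2\min(\mu,1)/n)$ pairs on average, at every density. Second, we prove a matching lower bound for all estimators, and so obtain the threshold for exact restoration. Third, we prove \eqref{eq:main} and show that the order $\log\log n$ in its hypothesis cannot be lowered.

Section~\ref{sec:problem} describes the problem and the algorithm, and Section~\ref{sec:results} states the results. Sections~\ref{sec:sv}, \ref{sec:negative} and~\ref{sec:entropy} prove the three contributions and can be read independently. Section~\ref{sec:conclusion} lists open questions.

\section{Problem statement}\label{sec:problem}

We use the model of \cite{ABLM}. Fix $d\ge1$. Let $d_T$ be the Euclidean distance on the unit torus $\RR^d/\mathbb Z^d$, and let $B(x,r)$ denote its balls. The vertex set is $V=\{1,\dots,N\}$, where $N$ is Poisson with mean $n$, and the positions $X_i$ are independent and uniform. In the graph $G$, vertices $i$ and $j$ are adjacent if $d_T(X_i,X_j)\le r$, where $r=r_n<1/4$. With $\phi_d$ the volume of the unit ball, put
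\[
p=\phi_dr^d,\qquad \mu=np,\qquad \theta=\min(p,1/n)=\frac{\min(\mu,1)}{n}.
\]
Let $K\subset V$ be a uniformly random set of size $k=k_n$, where $2\le k\le\alpha n$ for a fixed $\alpha<1$. Completing $K$ to a clique gives the observed graph $G_k$.

An estimator $\hat G$ is a possibly randomised function of $(G_k,K)$. We write $\Err(\hat G)$ for the number of pairs on which $\hat G$ and $G$ disagree. The estimator achieves \emph{exact restoration} if $\PP(\hat G=G)\to1$.

\paragraph*{Knowledge of the clique}
Giving $K$ to the estimator only strengthens the negative results. For exact restoration it costs nothing whenever $K$ can be found with high probability. By \cite{ABLM}, this can be done in polynomial time if $\mu=O(\log n)$ and $k\gg\log n$, and for every $k$ if $\log n\ll\mu\ll n$.

\paragraph*{Notation}
We condition throughout on $N$ and assume $|N-n|\le n^{2/3}$, which holds with high probability. All statements are for large $n$ and are uniform over such $N$. We write $A_{ij}$ for the adjacency indicators of $G$ and $\cN(i)$ for the neighbourhood of $i$. For $U\subset V$, let $Z_i^U=|\cN(i)\cap U|$ and $Z_{ij}^U=|\cN(i)\cap\cN(j)\cap U|$. Entropy $H$, differential entropy $\mathcal H$ and mutual information $I$ use natural logarithms. The relations $a\ll b$ and $a\sim b$ mean $a/b\to0$ and $a/b\to1$. Positive constants $c,C$ may change from line to line and, unless stated otherwise, depend only on $d$ and $\alpha$.

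\subsection{Support Vector (SV) algorithm}

For $t\in[0,2]$, let $g(t)$ be the fraction of a unit ball in $\RR^d$ covered by its translate at distance $t$. Since $g'(t)=-(\phi_{d-1}/\phi_d)(1-t^2/4)^{(d-1)/2}$, the function $g$ is a convex decreasing bijection onto $[0,1]$. The intersection contains a ball of radius $1-t/2$, so
\begin{equation}\label{eq:g}
g(t)\ge(1-t/2)^d.
\end{equation}
Using only the labels, choose disjoint sets $V_1,\dots,V_4\subset V\setminus K$ of size $m=\lfloor(N-k)/4\rfloor$. Put $J=5d(d+1)$. The estimator $\hat G^{\mathrm{(SV)}}$ is obtained from $G_k$ by running Algorithm~\ref{alg} for each pair in $K$.

\begin{algorithm}[ht]
\caption{SV-algorithm}\label{alg}
\KwIn{Graph $G_k$; clique $K$; dimension $d$; a pair $u,v\in K$}
\KwOut{A decision to keep or delete the edge $uv$}
\BlankLine
\textbf{1. Common neighbours check.} If $Z_{uv}^{V_1}\le2^{-d-1}Z_u^{V_1}$, delete $uv$ and stop. Otherwise choose a common neighbour $w\in V_1$ uniformly at random.
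\BlankLine
\textbf{2. Landmarks.} If $Z_w^{V_2}<J$, delete $uv$ and stop. Otherwise let $w_0=w$, and let $w_1,\dots,w_J$ be the first $J$ neighbours of $w$ in $V_2$.
\BlankLine
\textbf{3. Features.} Let $U=\{u,v\}\cup(\cN(w)\cap V_4)$ and $\ell=|U|$. For $i\in U$ compute, to accuracy $1/m$ and with $0/0=0$,
\[
\hat t_{ij}=g^{-1}\big(Z_{iw_j}^{V_3}/Z_{w_j}^{V_3}\big),\qquad \psi_i=(1,\hat t_{i0}^{\,2},\dots,\hat t_{iJ}^{\,2}).
\]
\textbf{4. Minimisation.} For $b=(b_i)_{i\in U}$ with $b_i\in\RR^{J+2}$, put $f_b(i,j)=\ip{b_i}{\psi_j}+\ip{b_j}{\psi_i}$. Find the minimiser $b$ of
\[
\ell^{-2}|b|^2+\sum_{\{i,j\}\subset U,\ \{i,j\}\ne\{u,v\}}\big(1-(2A_{ij}-1)f_b(i,j)\big)_+ .
\]
Keep $uv$ if $f_b(u,v)>0$, and delete it otherwise.
\end{algorithm}

The algorithm reads no adjacency inside $K$ and does not need to know $r$. Step~4 is a soft-margin support vector machine. It is a convex quadratic programme with rational data, so the running time is polynomial \cite{KTK}.

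The intuition is as follows. Common neighbours locate a vertex relative to the landmarks with error about $r/\sqrt\mu$, as in \cite{SCM,DDHM}. Step~4 lets the visible adjacencies correct all these errors to first order. Squared distances are quadratic in the positions, so only products of two errors remain, and these have relative size $1/\mu$.

\section{Analysis of the restoration problem}\label{sec:results}

\subsection{Exact restoration}

\begin{theorem}[SV-algorithm -- positive result]\label{thm:sv}
For every $d\ge1$ and every $\mu$,
\[
\EE\Err(\hat G^{\mathrm{(SV)}})\le Ck^2\theta .
\]
\end{theorem}

No other method is better by more than a constant factor.

\begin{theorem}[All estimators -- negative result]\label{thm:neg}
For every $d\ge1$, every $\mu$ and every estimator $\hat G$,
\[
\EE\Err(\hat G)\ge\frac{\theta}{16}\binom k2,\qquad \PP(\hat G=G)\le e^{-k^2\theta/320}.
\]
\end{theorem}

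The reason is that a clique vertex can often be moved slightly so that its adjacencies change only inside $K$. Such a move is invisible in $G_k$. The two theorems and Markov's inequality give the threshold.

\begin{corollary}\label{cor:threshold}
Exact restoration is possible if and only if $k^2\min(\mu,1)\ll n$. In that case the SV-algorithm achieves it.
\end{corollary}

\subsection{The lost information}

\begin{theorem}[Lost information]\label{thm:entropy}
Let $d\ge2$ and $k\ll n$.
\begin{enumerate}
\item[(i)] If $\mu\gg\log\log n$, then $H(G\mid G_k,K)\sim d\,k(k-1)/n$.
\item[(ii)] If $1\le\mu\le\log\log n$, then $H(G\mid G_k,K)\gg k^2/n$.
\end{enumerate}
\end{theorem}

By Jensen's inequality, the most likely graph given $(G_k,K)$ is correct with probability at least $\exp(-H(G\mid G_k,K))$. In case (i) we therefore have
\[
e^{-(d+o(1))k^2/n}\le\sup_{\hat G}\PP(\hat G=G)\le e^{-k^2/(320n)}.
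\]
In particular, the optimal success probability is bounded away from $0$ and $1$ when $k\asymp\sqrt n$.

Part (i) reduces to a statement about one pair. For the RGG with radius $r$ and exactly $N$ vertices, let
\[
h_N=H\big(A_{12}\mid A_{ij},\ \{i,j\}\ne\{1,2\}\big).
\]

\begin{theorem}[Erasure entropy]\label{thm:pair}
If $d\ge2$ and $Np\gg\log\log N$, then $h_N\sim2d/N$.
\end{theorem}

The constant comes from a scaling symmetry. We show that inspecting only a fraction $q$ of the pairs has the same effect on entropy as magnifying the uncertainty of all $dN$ coordinates by $1/q$. Thinning thus loses about $dN\log(1/q)$ nats. The derivative at $q=1$ of the entropy of the thinned graph is $\binom N2h_N$, a relation familiar from coding theory \cite{AKtB}.

\section{Proofs for the SV-algorithm}\label{sec:sv}

The first lemma is a version of the classical bound on leave-one-out errors by the number of support vectors; see \cite{VC}.

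\begin{lemma}\label{lem:loo}
Let $(z_e)$ be a finite family in $\RR^D$, let $\varepsilon>0$, and put $\Phi(b)=\varepsilon|b|^2+\sum_e(1-\ip{z_e}{b})_+$. Let $b^{(e)}$ minimise the same expression with the term $e$ omitted. Then
\[
\#\{e:\ip{z_e}{b^{(e)}}\le0\}\le D+2\min\Phi .
\]
\end{lemma}

\begin{proof}
All minimisers are unique by strict convexity. Let $b$ minimise $\Phi$. Optimality means that $2\varepsilon b=\sum_e\alpha_ez_e$ for some $\alpha_e\in[0,1]$, with $\alpha_e=1$ if $\ip{z_e}{b}<1$ and $\alpha_e=0$ if $\ip{z_e}{b}>1$. These vectors $(\alpha_e)$ form a polytope. Take one of its vertices, which has at most $D$ coordinates in $(0,1)$. Since
\[
\sum_e\alpha_e=\sum_e\alpha_e(1-\ip{z_e}{b})+2\varepsilon|b|^2\le2\Phi(b),
\]
at most $D+2\Phi(b)$ coordinates are nonzero. If $\alpha_e=0$, then $b$ also satisfies the optimality condition with $e$ omitted. In that case $b^{(e)}=b$ and $\ip{z_e}{b^{(e)}}\ge1$.
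\end{proof}

Fix $K$ and $u,v\in K$, and put $\nu=mp$.

\begin{lemma}\label{lem:local}
Fix $w\in V_1$. Conditionally on $u,v\in\cN(w)$, Steps 2--4 run with this $w$ give the wrong decision with probability at most $C/\nu$.
\end{lemma}

\begin{proof}
We may assume $\nu\ge2J$. By Chebyshev's inequality, Step~2 stops with probability at most $C/\nu$. Suppose it does not, and condition on $X_w$ and on the sets $\cN(w)\cap V_2$ and $\cN(w)\cap V_4$. Translate and rescale so that $X_w=0$ and the connection radius is $1$. Let $a_0=0,a_1,\dots,a_J$ be the positions of the landmarks and $x_i$, $i\in U$, those of $U$. Apart from $a_0$, these points are independent and uniform in the unit ball, and independent of the positions of $V_3$. As $r<1/4$, their distances and the intersections of their balls are the same as in $\RR^d$.

\emph{A good group of landmarks.} Split $a_1,\dots,a_J$ into $5(d+1)$ groups of size $d$. For a group forming the rows of a matrix $A$, put
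\[
\kappa=\max(1,\|A^{-1}\|)\,\max_{a\text{ in the group}}(1-|a|)^{-d}.
\]
The columns of $A^{-1}$ have lengths reciprocal to the distances of the rows of $A$ from the spans of the other rows. Hence $\PP(\|A^{-1}\|>t)\le C/t$. Also $\PP((1-|a|)^{-1}>t)\le d/t$, and so $\PP(\kappa>t)\le Ct^{-1/(d+1)}$. From now on $\kappa$ and $A$ refer to the group with the smallest $\kappa$. By independence $\PP(\kappa>t)\le Ct^{-5}$, and thus $\EE\kappa^4\le C$. We condition on the landmarks.

\emph{Rough positions.} The identity $2\ip xa=|x|^2+|a|^2-|x-a|^2$, applied to the good group, gives a matrix $M$ with $\|M\|\le C\|A^{-1}\|$ and
\[
x=M\,(1,|x-a_0|^2,\dots,|x-a_J|^2)\qquad\text{for all }x\in\RR^d,
\]
which involves only $a_0$ and the good group. Put $\hat x_i=M\psi_i$ and $e_i=x_i-\hat x_i$.

Let $\EE_3$ denote expectation over the positions of $V_3$. Write $t=|x_i-a_j|$, and let $\hat g$ be the ratio in Step~3. Its denominator $Z$ is $\mathrm{Bin}(m,p)$, and given $Z$ its numerator is $\mathrm{Bin}(Z,g(t))$. Therefore
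\[
\EE_3|\hat g-g(t)|^6\le C\,\EE(1+Z)^{-3}\le C\nu^{-3}.
\]
By convexity and $g(2)=0$, every chord of $g$ with an endpoint at $t$ has slope at most $-g(t)/2$. So $|g^{-1}(\hat g)-t|\le2|\hat g-g(t)|/g(t)$, and \eqref{eq:g} gives $g(t)\ge2^{-d}(1-|a_j|)^d$. The rounding error is at most $1/m\le\nu^{-1/2}$. Altogether,
\begin{equation}\label{eq:rough}
(\EE_3|e_i|^6)^{1/6}\le C\kappa\,\nu^{-1/2}.
\end{equation}

\emph{A solution of small cost.} Let $\Phi$ be the objective of Step~4 with the pair $uv$ included. Define $b_i^\circ$ by
\[
\ip{b_i^\circ}{\psi}=\big(\tfrac12-|x_i|^2\big)\psi^{(1)}+\ip{2x_i-\hat x_i}{M\psi},
\]
where $\psi^{(1)}$ is the first coordinate of $\psi$. Then $|b_i^\circ|\le C\kappa^2$, and expanding gives
\[
f_{b^\circ}(i,j)=\Delta_{ij}-2\ip{e_i}{e_j},\qquad\Delta_{ij}:=1-|x_i-x_j|^2 .
\]
Since $(2A_{ij}-1)\Delta_{ij}=|\Delta_{ij}|$, the pair $ij$ contributes at most $\ell(\eta-|\Delta_{ij}|)_+$ to $\Phi(\ell b^\circ)$, where $\eta=1/\ell+2|e_i||e_j|$. By \eqref{eq:rough}, $\EE_3\eta^3\le\gamma^3$ with $\gamma=C(1/\ell+\kappa^2/\nu)$. We have $(\eta-t)_+\le\min(\eta,\eta^3/t^2)$ and $\PP(|\Delta_{ij}|\le t)\le Ct$ for all $t>0$. Hence
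\[
\EE(\eta-|\Delta_{ij}|)_+\le\EE\min(\gamma,\gamma^3/\Delta_{ij}^2)\le C\int_0^\gamma\gamma^{3/2}y^{-1/2}\,dy\le C\gamma^2 .
\]
Adding the quadratic term, we obtain $\EE\min\Phi\le C\kappa^4(\ell+\ell^3/\nu^2)$.

\emph{Symmetry.} Given the landmarks and the positions of $V_3$, the $x_i$ are i.i.d.\ and each $\psi_i$ is the same function of $x_i$. Every pair of $U$ therefore has the same probability of being counted in Lemma~\ref{lem:loo}, which we apply with $D=(J+2)\ell$. A wrong decision implies that $uv$ is counted. Its probability is thus at most
\[
\binom\ell2^{-1}\big((J+2)\ell+2\,\EE\min\Phi\big)\le C\kappa^4\Big(\frac1\ell+\frac\ell{\nu^2}\Big).
\]
Finally, $\ell-2$ is $\mathrm{Bin}(m,p)$ and independent of $\kappa$, so the last expression has mean at most $C/\nu$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sv}]
If $d_T(X_u,X_v)>2r$, then Step~1 correctly deletes $uv$. The error probability for $uv$ is therefore at most $2^dp$. We show that it is also at most $C/m$. Every error falls into one of three cases.

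(a) $A_{uv}=1$ and Step~1 deletes $uv$. Given adjacent positions $X_u,X_v$, the variable $Z_{uv}^{V_1}-2^{-d-1}Z_u^{V_1}$ has mean at least $2^{-d-1}\nu$, by \eqref{eq:g}, and variance at most $\nu$. This case has probability at most $Cp/\nu$.

(b) $d_T(X_u,X_v)\le2r$ and $Z_u^{V_1}<\nu/2$. Chebyshev's inequality again gives $Cp/\nu$.

(c) $Z_{uv}^{V_1}\ge2^{-d-2}\nu$ and Steps 2--4 err. Here each common neighbour is chosen with probability at most $2^{d+2}/\nu$. Summing over $w\in V_1$ and using Lemma~\ref{lem:local}, we get the bound $mp^2\cdot(2^{d+2}/\nu)\cdot C/\nu\le Cp/\nu$.

As $p/\nu=1/m\le C/n$, each pair is misclassified with probability at most $C\theta$.
\end{proof}

\section{Proof of the negative result}\label{sec:negative}

\begin{proof}[Proof of Theorem~\ref{thm:neg}]
Fix $K$ and put $s=\theta/4$, so that $Ns\le1/2$. By continuity there is a vector $z$ for which $B(0,r)\,\triangle\,B(z,r)$ has volume $s$. For $u\in K$ let $X_u'=X_u\pm z$, with independent fair signs, and let $S_u=B(X_u,r)\,\triangle\,B(X'_u,r)$. Given the unordered pair $\{X_u,X_u'\}$, both points are equally likely to be the true position. If $S_u$ contains no vertex of $V\setminus K$, both give the same graph $G_k$.

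For $u,v\in K$, the set $S_u$ contains $X_v$ and no vertex of $V\setminus K$ with probability $s(1-s)^{N-k}\ge s/2$. On this event the two positions of $u$ give different values of $A_{uv}$. So every estimator errs on $uv$ with probability at least $s/4$, which is the first claim.

For the second claim, split $K$ into sets $K_1,K_2$ of sizes $k_1=\lfloor k/2\rfloor$ and $k_2=\lceil k/2\rceil$. Call $u\in K_1$ \emph{ambiguous} if $S_u$ contains a vertex of $K_2$ and none of $V\setminus K$. Let $W$ be the number of ambiguous vertices. Reveal the unordered pairs for $K_1$ and the true positions of all vertices that are not ambiguous. The $2^W$ remaining possibilities are equally likely, give the same $G_k$, and give distinct graphs $G$. Hence
\[
\PP(\hat G=G)\le\EE2^{-W}=\EE(1-Q/2)^{k_1}\le\EE e^{-tQ},\qquad t=k_1/2,
\]
where $Q$ is the probability that a given $u\in K_1$ is ambiguous, conditionally on the positions of $V\setminus K_1$.

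Let $Q_0$ be the probability that $S_u$ avoids $V\setminus K$, conditionally on the positions of $V\setminus K$. Then $\EE Q_0\ge1/2$. Given those positions, $Q$ has mean $\beta Q_0$, where $\beta=1-(1-s)^{k_2}\in[k_2s/2,k_2s]$. A fixed point lies in $S_u$ with probability $s$, so moving one vertex changes $Q$ and $Q_0$ by at most $s$.

We use the bounded differences inequality \cite{McD} in exponential form: a function $F$ of $j$ independent variables with differences at most $s$ satisfies $\log\EE e^{-x(F-\EE F)}\le x^2js^2/8$. Apply it to $Q$ as a function of the positions of $K_2$, and then to $Q_0$. Since $ts\le1/4$ and $Ns\le1/2$,
\[
\log\EE e^{-tQ}\le\frac{t^2k_2s^2}8-\frac{t\beta}2+\frac{t^2\beta^2Ns^2}8\le tk_2s\Big(\frac1{32}-\frac14+\frac1{64}\Big)\le-\frac{k_1k_2\theta}{64}.
\]
It remains to note that $k_1k_2\ge k^2/5$.
\end{proof}

\section{Proofs for the lost information}\label{sec:entropy}

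Until Theorem~\ref{thm:pair} is proved, we assume $d\ge2$ and $\lambda:=Np\gg\log\log N$. The relevant length is $\sigma=r/\lambda$. It satisfies
\begin{equation}\label{eq:sigma}
\phi_dr^{d-1}\sigma=1/N,\qquad\sigma\ll r,\qquad1/\sigma\le CN .
\end{equation}

Let $Y_i$ be uniform on the torus and $\xi_i$ uniform in the unit ball, all independent. For a constant $L>0$, the points $X_i=Y_i+L\sigma\xi_i$ are independent and uniform, so they define a copy of $G$. We regard $Y$ as a blurred view of $X$.

For $q\in[1/2,1]$, inspect each pair independently with probability $q$, and let $G^{[q]}$ record the adjacencies of the inspected pairs. Two vertices are \emph{joined} if their pair is inspected and adjacent. Here and below, all entropies and conditional laws are taken given the choice of what is inspected. Put
\[
S_q(L)=H(G^{[q]}\mid Y),\qquad I_q(L)=I(X;Y\mid G^{[q]}).
\]
We have $I(X;Y)=-N\log(\phi_d(L\sigma)^d)$. Also $I(X;Y)=I(G^{[q]};Y)+I_q(L)$, because $G^{[q]}$ is a function of $X$. Therefore
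\begin{equation}\label{eq:S}
S_q(L)=H(G^{[q]})+N\log(\phi_d\sigma^d)+dN\log L+I_q(L).
\end{equation}

The first lemma says that for large $L$ the blurred positions add little to the graph. As in the entropy lower bound of \cite{VCB}, we reveal the vertices one at a time.

\begin{lemma}\label{lem:blur}
For each $q\in[1/2,1]$, $\ \lim_{L\to\infty}\limsup_{N\to\infty}I_q(L)/N=0$.
\end{lemma}

\begin{proof}
Tile the torus with equal cubes of side between $\sigma/2$ and $\sigma$, and let $\bar X_j$ be the cube containing $X_j$. Given $i$, call $1,\dots,i$ the \emph{anchors}. Draw $X'$ from the conditional law of $X$ given $(G^{[q]},\bar X_1,\dots,\bar X_i)$, conditionally independently of $(X,Y)$. For a vertex $v$ put $D=d_T(X_v,X'_v)/\sigma$. Note that $D\le CN$. With $\ell=\lceil\log^3N\rceil$, we claim that
\begin{align}
\PP(D>t)&\le Ce^{-cti/N}&&\text{for }0\le t\le\lambda,\label{eq:tail1}\\
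\PP(D>3\ell\lambda)&=o(1/\log N)&&\text{uniformly in }i\ge N/\log^2N.\label{eq:tail2}
\end{align}
If $v$ is an anchor, then $D\le\sqrt d$ and both bounds are trivial. So let $v>i$.

\emph{Proof of \eqref{eq:tail1}.} We may assume $t>4\sqrt d$, so that $\sqrt d\,\sigma<t\sigma/4\le r/4$. The configurations $X$ and $X'$ give the same $G^{[q]}$. Hence every anchor $w$ joined to $v$ satisfies
\begin{equation}\label{eq:anchor}
d_T(X_v',X_w)\le r+\sqrt d\,\sigma<r+t\sigma/4 .
\end{equation}
Fix a finite partition of the unit sphere into pieces $\Omega$ of positive measure and diameter at most $1$. Consider the ball $B(X_v,r/4)$ and the sectors
\[
\{X_v-\rho\omega:\ r-t\sigma/4\le\rho\le r,\ \omega\in\Omega\}.
\]
By \eqref{eq:sigma}, each of these regions has volume at least $ct/N$. With probability at least $1-Ce^{-cti/N}$, each contains an anchor joined to $v$. On this event, the anchor in the ball shows that $X'_v=X_v+z$ with $|z|\le3r/2$. Suppose that $|z|>t\sigma$, and take the anchor $X_v-\rho\omega$ in the sector with $z/|z|\in\Omega$. Then
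\[
|z+\rho\omega|\ge\rho+\ip z\omega\ge\rho+|z|/2>r+t\sigma/4 .
\]
Every other lift of $z+\rho\omega$ to $\RR^d$ has length at least $1-5r/2>3r/2$. This contradicts \eqref{eq:anchor}, so $D\le t$.

\emph{Proof of \eqref{eq:tail2}.} If $\lambda\ge\log^4N$, apply \eqref{eq:tail1} with $t=\lambda$. Otherwise $\ell r\to0$. Take $\ell$ balls of radius $r/4$ whose centres lie on a ray from $X_v$, at distances $r/2,r,\dots,\ell r/2$. Vertices in consecutive balls are adjacent. Except with probability $\ell e^{-c\lambda}$, each ball contains at least $c\lambda$ vertices. We can then walk from $v$ through the balls along joined pairs, failing at each step with probability at most $2^{-c\lambda}$. As $\lambda\gg\log\log N$, with probability $1-o(1/\log N)$ at least $\ell$ other vertices lie within $\ell$ such steps of $v$. Given its size, the set of these vertices is uniformly distributed among the subsets of $V\setminus\{v\}$. If it has size at least $\ell$, it misses the anchors with probability at most $(1-i/N)^\ell\le1/N$. If it contains an anchor, then $D\le2\ell\lambda+\sqrt d$. This proves \eqref{eq:tail2}.

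Now fix $\varepsilon\in(0,1)$ and let $P=\{1,\dots,\lceil\varepsilon N\rceil\}$. By the chain rule,
\begin{equation}\label{eq:split}
I_q(L)\le H(\bar X_P\mid G^{[q]})+I(X;Y\mid G^{[q]},\bar X_P).
\end{equation}

\emph{First term.} Take $v=i+1$. Given $X_v'$, the cube $\bar X_v$ is specified by a vector $z\in\mathbb Z^d$ with $|z|\le C(1+D)$. Gibbs' inequality with the summable weights $(1+|z|)^{-d-1}$ gives
\[
H(\bar X_{i+1}\mid G^{[q]},\bar X_1,\dots,\bar X_i)\le H(\bar X_v\mid X_v')\le C+C\,\EE\log(1+D).
\]
The indices $i<N/\log^2N$ contribute $O(N/\log N)$ in total. For the others, \eqref{eq:tail1} and \eqref{eq:tail2} yield
\[
\EE\log(1+D)\le\log(1+CN/i)+Ce^{-c\lambda i/N}\log(\ell\lambda)+o(1).
\]
Summing over $i$ and using $\log(\ell\lambda)\ll\lambda$, we get
\[
H(\bar X_P\mid G^{[q]})\le C\varepsilon\log(e/\varepsilon)N+o(N).
\]

\emph{Second term.} Let $P$ be the set of anchors and let $L\ge1$. By subadditivity of differential entropy, the second term in \eqref{eq:split} is at most
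\begin{equation}\label{eq:second}
\sum_v\big[\mathcal H(Y_v\mid X'_v)-\log(\phi_d(L\sigma)^d)\big].
\end{equation}
Put $R=\lfloor D/\sqrt L\rfloor$ if $D\le\lambda$, and $R=\infty$ otherwise. If $R<\infty$, then $Y_v$ is within distance $(L+(R+1)\sqrt L)\sigma$ of $X'_v$. Conditioning on $R$, we bound each summand by
\[
H(R)+\frac d{\sqrt L}\,\EE[R+1;\,R<\infty]+C\,\PP(R=\infty)\log N .
\]
By \eqref{eq:tail1}, $\PP(R=\infty)\le Ce^{-c\varepsilon\lambda}=o(1/\log N)$ and $\EE[R;\,R<\infty]\le C/(\varepsilon\sqrt L)$. A nonnegative integer variable with mean $x$ has entropy at most $(1+x)\log(1+x)-x\log x$, which vanishes as $x\to0$. So the bound tends to $0$, uniformly in $v$, as $N\to\infty$ and then $L\to\infty$. Letting $\varepsilon\to0$ completes the proof.
\end{proof}

We next compare different values of $L$ on the same probability space. For $L>0$ and $a\in\RR$, the \emph{query} $(L,a)$ on the pair $ij$ has the answer
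\[
A_{ij}(L,a)=\mathbf 1\{d_T(Y_i+L\sigma\xi_i,\,Y_j+L\sigma\xi_j)\le r+a\sigma\}.
\]
Define $t_{ij}$ by $d_T(Y_i,Y_j)=r+t_{ij}\sigma$. By the triangle inequality,
\begin{equation}\label{eq:active}
A_{ij}(L,a)\text{ is determined by }Y\text{ unless }|t_{ij}-a|\le2L .
\end{equation}
The following lemma is the key step. It says that the entropy of an answer is proportional to $L$, whichever queries have been made on the other pairs.

\begin{lemma}\label{lem:scale}
Fix a finite set $\Pi$ of queries and a pair $uv$. Let $\cO$ be the answers to any deterministic family of queries from $\Pi$ on pairs other than $uv$. For $(L,a),(L',a')\in\Pi$, uniformly in the family,
\[
\frac{H(A_{uv}(L,a)\mid Y,\cO)}{L}-\frac{H(A_{uv}(L',a')\mid Y,\cO)}{L'}=o(1/N).
\]
\end{lemma}

\begin{proof}
In this proof, constants may depend on $\Pi$.

\emph{Truncation.} Call $ij$ \emph{active} if $|t_{ij}|\le\max_{(L,a)\in\Pi}(|a|+2L)$. Answers on inactive pairs are determined by $Y$. By \eqref{eq:sigma}, a pair is active with probability at most $C/N$, even given one of its endpoints.

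Fix an integer $M$. Let $O_u$ list the answers in $\cO$ on the first $M$ active pairs $uw$ with $w\ne v$, padded with zeros to $M|\Pi|$ bits. Define $O_v$ in the same way. Let $\cO'$ consist of the answers on pairs disjoint from $\{u,v\}$. Consider the event that $uv$ is active and that $u$ or $v$ lies in more than $M$ other active pairs. It depends only on $Y$, and by Markov's inequality it has probability at most $C/(MN)$. Replacing $\cO$ by $(\cO',O_u,O_v)$ therefore changes the entropies in the lemma by at most $C/(MN)$. Since $M$ is arbitrary, it suffices to prove the lemma after this replacement, with $M$ fixed.

Condition on $\cO'$ and on all $Y_w$ with $w\ne u,v$. The estimates below are uniform in this conditioning. The points $Y_u,Y_v$ remain independent, uniform and independent of $\xi=(\xi_i)_{i\in V}$, and $\xi_u,\xi_v$ keep their joint law. We may write $O_u=O_u(Y_u,\xi)$ and $O_v=O_v(Y_v,\xi)$.

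\emph{Linearisation.} Put $\zeta=\xi_v-\xi_u$. For points $y,y'$ of the torus, a unit vector $\omega$ and $\tau\in[-2,2]$, define
\begin{align*}
F_\tau(y,y',\omega)&=H\big(\mathbf 1\{\ip\omega\zeta\le\tau\}\mid O_u(y,\xi),\,O_v(y',\xi)\big),\\
\Psi_\tau(\rho)&=\iint F_\tau(y,y+\rho\omega,\omega)\,dy\,d\omega ,
\end{align*}
where $d\omega$ is the uniform probability measure on the sphere.

By \eqref{eq:active}, only the values $Y_v=Y_u+(r+t\sigma)\omega$ with $t=a-L\tau$ and $|\tau|\le2$ contribute to the entropy of $A_{uv}(L,a)$. By \eqref{eq:sigma}, the density of $Y_v$ with respect to $d\tau\,d\omega$ is $(1+o(1))Ld/N$. Moreover,
\[
|(r+t\sigma)\omega+L\sigma\zeta|=r+\sigma\big(t+L\ip\omega\zeta+O(1/\lambda)\big).
\]
The variable $\ip\omega\zeta$ has a bounded density. So, given $Y_u$ and $Y_v$, the answer $A_{uv}(L,a)$ differs from $\mathbf 1\{\ip\omega\zeta\le\tau\}$ with probability $O(1/\lambda)$. By Fano's inequality their conditional entropies differ by $o(1)$. Thus
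\begin{equation}\label{eq:Psi}
\frac NL\,H(A_{uv}(L,a)\mid Y_u,Y_v,O_u,O_v)=d\int_{-2}^2\Psi_\tau\big(r+(a-L\tau)\sigma\big)\,d\tau+o(1).
\end{equation}

\emph{Continuity in the radius.} We show that $\Psi_\tau(\rho)-\Psi_\tau(r)\to0$ as $\rho/r\to1$, at a rate depending only on $d$ and $M|\Pi|$. The right side of \eqref{eq:Psi} is then $d\int_{-2}^2\Psi_\tau(r)\,d\tau+o(1)$ for every query in $\Pi$, and the lemma follows.

Write $F_\tau$ as a difference of two joint entropies. It is a signed sum of a bounded number of terms $P\log P$, where
\[
P(y,y',\omega)=\EE\big[f_1(y,\xi)\,f_2(y',\xi)\,\chi(\omega,\xi)\big].
\]
Here $f_1,f_2$ are indicators, and $\chi(\cdot,\xi)$ is the indicator of a spherical cap, possibly empty or the whole sphere. Approximate $x\log x$ uniformly on $[0,1]$ by a polynomial. It is then enough to treat $P^j$ for fixed $j$. Using $j$ independent copies of $\xi$, we write $P^j$ as an average of products $f_1(y)f_2(y')\chi(\omega)$. Now $f_1,f_2$ are indicators on the torus, and $\chi$ belongs to the family $\mathcal C_j$ of indicators of intersections of $j$ caps.

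Put $\hat\chi(x)=\int\chi(\omega)e^{2\pi i\ip x\omega}d\omega$. By Parseval's identity,
\[
\iint f_1(y)f_2(y+\rho\omega)\chi(\omega)\,dy\,d\omega=\sum_{z\in\mathbb Z^d}\overline{\hat f_1(z)}\,\hat f_2(z)\,\hat\chi(\rho z),
\]
and $\sum_z|\hat f_1(z)\hat f_2(z)|\le1$. Replacing $\rho$ by $r$ therefore changes this integral by at most
\begin{equation}\label{eq:fourier}
\sup_{\chi\in\mathcal C_j}\ \sup_{x\in\RR^d}|\hat\chi(\rho x/r)-\hat\chi(x)| .
\end{equation}
For smooth $\chi$, stationary phase gives $\hat\chi(x)=O(|x|^{-(d-1)/2})$ \cite[Chapter VIII]{Stein}. The family $\mathcal C_j$ is compact in $L^1(d\omega)$, being a continuous image of a compact set of parameters. Since $d\ge2$ and smooth functions are dense, $\hat\chi(x)\to0$ as $|x|\to\infty$, uniformly on $\mathcal C_j$. This controls large $x$ in \eqref{eq:fourier}. For bounded $x$ we use that $\hat\chi$ is $2\pi$-Lipschitz. Hence \eqref{eq:fourier} tends to $0$ as $\rho/r\to1$.
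\end{proof}

We now change the queries one pair at a time. This is Lindeberg's replacement method; see \cite{KM} for its use in information theory.

\begin{proof}[Proof of Theorem~\ref{thm:pair}]
Consider two kinds of rule for observing a pair, with $q\in[1/2,1]$ and $\delta\in(0,1)$:
\begin{itemize}
\item make the query $(L,0)$ with probability $q$; this rule has \emph{weight} $qL$;
\item make the query $(L,0)$, and with probability $\delta$ also the query $(L,5L)$; this rule has weight $(1+\delta)L$.
\end{itemize}
In the second rule, by \eqref{eq:active}, at most one of the two answers is undetermined for any given $Y$. Their conditional entropies therefore add.

Take two rules of equal weight. Start with one of them on every pair, and switch the pairs to the other one by one. By the chain rule, a switch changes the joint entropy of all answers given $Y$ only through the entropy of the switched pair given $Y$ and the other answers. By Lemma~\ref{lem:scale}, this change is $o(1/N)$, uniformly over the steps. So the two rules give the same joint entropy up to $o(N)$.

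\emph{Upper bound.} For $q<1$, the comparison gives $S_q(L)=S_1(qL)+o(N)$. Substituting \eqref{eq:S} on both sides, we obtain
\[
H(G)-H(G^{[q]})=dN\log(1/q)+I_q(L)-I_1(qL)+o(N).
\]
The left side is $H(G\mid G^{[q]})$. By the chain rule over the pairs that were not inspected, it is at least $(1-q)\binom N2h_N$. Let $N\to\infty$ and then $L\to\infty$. Lemma~\ref{lem:blur} yields
\[
\limsup_{N\to\infty}\frac{Nh_N}2\le d\,\frac{\log(1/q)}{1-q},
\]
and the right side tends to $d$ as $q\to1$.

\emph{Lower bound.} Apply the second rule to every pair. Let $G$ be the graph formed by the answers to $(L,0)$, and let $\mathcal B$ be the additional answers. The comparison gives $H(G,\mathcal B\mid Y)=S_1((1+\delta)L)+o(N)$. Subtracting $S_1(L)$ and using \eqref{eq:S}, we obtain
\[
H(\mathcal B\mid G,Y)\ge dN\log(1+\delta)-I_1(L)-o(N).
\]
On the other hand, let $G_{-e}$ denote the adjacencies of $G$ on all pairs other than $e$. By subadditivity and Lemma~\ref{lem:scale},
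\begin{align*}
H(\mathcal B\mid G,Y)&\le\delta\sum_eH(A_e(L,5L)\mid Y,G_{-e})\\
&=\delta\sum_eH(A_e(L,0)\mid Y,G_{-e})+o(N)\le\delta\binom N2h_N+o(N).
\end{align*}
Lemma~\ref{lem:blur} now gives $\liminf Nh_N/2\ge d\log(1+\delta)/\delta$. Letting $\delta\to0$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:entropy}]
Given $K$, observing $G_k$ is the same as observing $A_{ij}$ for all pairs not contained in $K$. Expand $H(G\mid G_k,K)$ by the chain rule over the pairs $uv$ in $K$. Each term is conditioned on at most all other adjacencies, and on at least all other adjacencies within $(V\setminus K)\cup\{u,v\}$. Hence
\[
\binom k2h_N\le H(G\mid G_k,K)\le\binom k2h_{N-k+2}.
\]
Part (i) follows from Theorem~\ref{thm:pair}, since $N\sim N-k+2\sim n$.

For (ii), we show that $nh_N\to\infty$. Fix a pair $uv$. In addition to the other adjacencies, reveal all positions except $X_u$; this can only decrease the entropy of $A_{uv}$. Let $F$ be the set of points at distance more than $r$ from every $X_w$ with $w\ne u,v$, and let $|F|$ be its volume. If $u$ has no neighbour in $V\setminus\{v\}$, then $X_u$ is conditionally uniform on $F$. The conditional probability of $A_{uv}=1$ is then at most $p/|F|$.

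Let $\mathcal E$ be the event that $\cN(u)=\{v\}$. We have
\[
\PP(\mathcal E)=p(1-p)^{N-2}\sim pe^{-\mu},\qquad\PP(\mathcal E,\ |F|\le\sqrt p)\le p^{3/2}\ll pe^{-\mu}.
\]
Conditional entropy is the mean of minus the logarithm of the conditional probability of the realised value. Restricting this mean to $\mathcal E\cap\{|F|>\sqrt p\}$, we get
\[
nh_N\ge(1-o(1))\,\mu e^{-\mu}\log\frac1{\sqrt p}\ge\Big(\frac12-o(1)\Big)\log\log n ,
\]
because $\mu e^{-\mu}$ is decreasing for $\mu\ge1$.
\end{proof}

\section{Conclusions and future research}\label{sec:conclusion}

In a random geometric graph, the visible edges carry enough information to undo a planted clique of moderate size. For every average degree $\mu\ge1$, this is possible exactly when $k\ll\sqrt n$, and no gap separates efficient algorithms from arbitrary ones. For $d\ge2$, $k\ll n$ and $\mu\gg\log\log n$, each overwritten pair costs asymptotically $2d/n$ nats.

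Several questions remain open. Our proof of the entropy formula uses the curvature of the sphere and gives no constant for $d=1$. We also have no formula when $k$ is proportional to $n$. The proof of Theorem~\ref{thm:entropy}(ii) suggests that, for $\mu\to\infty$, the exact condition for \eqref{eq:main} is $\mu e^{-\mu}\log n\to0$, whereas we have located this transition only up to its order. For $k\sim c\sqrt n$, it would be interesting to find the limit of the optimal success probability and to know whether an efficient algorithm attains it. Finally, we have not optimised the constants in the SV-algorithm or tested it on finite graphs.

\end{document}
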